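# Closed-Form Couplings Are Population Couplings Started at the Collapse Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The closed-form probability flow of a dataset sends a slightly noised data point to the injected noise plus a drift. Höppe et al. (2026) bound this drift in terms of a tracking error that they measure, and argue heuristically that its energy is $O(\log N)$ for $N$ data points. We identify the drift itself. For data sampled from any population with a finite second moment, in any dimension, the closed-form endpoint is close to the endpoint of the population flow started at an explicit collapse time. The root-mean-square error is doubly logarithmic in the dataset size and the initial signal-to-noise ratio, while the drift can have norm of order $\sqrt{\log N}$. We also prove that the largest drift energy over all datasets is $2\log N-\Theta(\log\log N)$. For Gaussian populations we obtain an explicit formula for the coupling. It gives the drift share $2(1-N^{-1/d})$ for isotropic data in dimension $d$, and exact constants for power-law spectra.

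## 1 Introduction

Rectified flows train a few-step student on noise–data pairs produced by a teacher (Liu et al., 2023). Höppe et al. (2026) study the teacher given by the exact probability flow of the training set. Starting from $x_\epsilon=\alpha_\epsilon x_0+\sigma_\epsilon z$, they write the endpoint as $x_1=z+\Delta$ and prove that, for every cutoff $\tau$,

$$\|\Delta\|_{L^2}\le \|r_\tau\|_{L^2}+2\frac{\alpha_\tau}{\sigma_\tau}\sqrt{\hat V}.$$

Here $\hat V$ is the variance of the dataset, and $r_\tau$ is the normalised deviation from the conditional path. Their central conclusion is that the drift carries an $O(\log N/d)$ share of the endpoint energy. It rests on two further inputs: an extreme-value heuristic for data with concentrated pairwise distances, and the observation that $r_\tau$ is small in experiments.

This leaves two questions. Does the scaling hold without these inputs? And what coupling does the closed-form flow actually produce? We answer both.

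- **The closed-form flow is the population flow with a late start** (Section 4). For every population of total variance $V$, we identify $x_1$ up to an error of order $\log\log(N+\sqrt V\alpha_\epsilon/\sigma_\epsilon)$. No smoothness, separation or concentration is assumed.
- **The worst-case drift energy is $2\log N-\Theta(\log\log N)$** (Section 5). The upper bound holds for every point of every dataset and contains no tracking error.
- **The spectrum sets the constant** (Section 6). For Gaussian populations we compute both the drift energy and the part of it that depends on the noise.

## 2 Related Work

**Closed-form flows and collapse.** The closest work is Höppe et al. (2026), whose construction we use unchanged. Pierret et al. (2026) study the geometry of the regions of noise space that this flow assigns to data points. Biroli et al. (2024) locate the collapse transition using the random energy model. George et al. (2025) extend that analysis to manifold data, and Achilli et al. (2024) introduce a position-dependent condensation time. Hunt et al. (2026) describe the transition by comparing mutual information with $\log N$. Our collapse time is a pointwise form of this criterion. Our contribution is to control the trajectories across the transition, for arbitrary populations.

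**Stability of probability flows.** The probability flow is the heat flow map of Kim and Milman (2012), which builds on Otto and Villani (2000). Chewi et al. (2025) and Chewi et al. (2026, Theorem 3.3) prove stability of the noise-to-data map in relative Fisher information and relative entropy, respectively. They require a regularity condition that makes one of the maps Lipschitz, and their constants depend on it. Lemma A.1(b) is the data-to-noise counterpart of their differential inequality. Lemma A.1(c) is the additional estimate we need, and it requires no regularity.

**Entropy methods.** Our proof of Theorem 5.1 starts from the change of variables used for the Gaussian transport inequality (Talagrand, 1996; Cordero-Erausquin, 2002). Averaging out the other data points by Jensen's inequality is a standard step in soft covering (Wyner, 1975; Hou and Kramer, 2013).

## 3 Background

Let $\alpha_t,\sigma_t$ be $C^1$ schedules on $[\epsilon,1]$ with $\sigma_t>0$, $\alpha_1=0$, $\sigma_1=1$, and $\alpha_t/\sigma_t$ strictly decreasing. We use the variables

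$$y=x_t/\sigma_t,\qquad s=\log(\alpha_t/\sigma_t).$$

Integrating from $t=\epsilon$ to $t=1$ lowers the *level* $s$ from $S:=\log(\alpha_\epsilon/\sigma_\epsilon)$ to $-\infty$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and let $z\sim\varphi$. For a probability measure $\nu$ with finite second moment, take $x\sim\nu$ independent of $z$. Write $p_s^\nu$ for the density of $e^sx+z$, and set $m_s^\nu(y)=\mathbb E[x\mid e^sx+z=y]$. The function

$$\psi_s^\nu(y):=\log\frac{p_s^\nu(y)}{\varphi(y)}=\log\int \exp\Big(e^s\langle y,x\rangle-\tfrac12e^{2s}\|x\|^2\Big)\,d\nu(x)$$

is convex, and the probability-flow ODE of $\nu$ reads

$$\frac{dy}{ds}=e^s m_s^\nu(y)=\nabla\psi_s^\nu(y).\tag{1}$$

For $-\infty\le a\le b$, let $\Phi^\nu_{b\to a}$ be its flow from level $b$ down to level $a$. In the variable $u=e^s$, the field and its $y$-derivative are continuous up to $u=0$. The field is also monotone in $y$. Hence these maps are globally defined and **1-Lipschitz**. If $\nu$ has finite support, they are diffeomorphisms that push $p_b^\nu$ to $p_a^\nu$, where $p^\nu_{-\infty}=\varphi$.

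The endpoint obtained by noising $x$ to level $s$ and then following the flow of $\nu$ is

$$T_s^\nu(x,z):=\Phi^\nu_{s\to-\infty}(e^sx+z).$$

For a dataset $x^1,\dots,x^N$ with empirical measure $\hat\mu$, the closed-form endpoint and drift of a data point $x_0$ are

$$x_1=T_S^{\hat\mu}(x_0,z),\qquad \Delta=x_1-z.$$

We measure how much a noisy observation reveals about $x$ by

$$\iota_s^\nu(x,z):=\log\frac{\varphi(z)}{p_s^\nu(e^sx+z)},\qquad D_s^\nu(x):=\mathbb E_z\,\iota_s^\nu(x,z)=\mathrm{KL}\big(\mathcal N(e^sx,I)\,\|\,p_s^\nu\big).$$

The function $D_s^\nu(x)$ is continuous and nondecreasing in $s$, and tends to $0$ as $s\to-\infty$.

Throughout, $N\ge3$ and $L:=\log N$. The letter $C$ denotes a universal constant whose value may change.

## 4 The closed-form flow is the population flow with a late start

Let the data be drawn independently from a population $\mu$ with total variance $V<\infty$. Define the **collapse level** of a point $x$ by

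$$s_*(x):=\sup\{s\le S:\ D_s^\mu(x)\le\log N\}.$$

It depends on $x$, $\mu$, $N$ and $S$, but not on the other data points. Set

$$\Lambda:=1+\log\log\big(N+e^S\sqrt V\big).$$

**Theorem 4.1 (Endpoint identification).** *Let $\mu$ be any probability measure on $\mathbb R^d$ with finite second moment. Draw $N$ independent data points from $\mu$, choose $x_0$ uniformly among them, and let $z\sim\mathcal N(0,I)$ be independent. Then*

$$\boxed{\ \big\|x_1-T^\mu_{s_*(x_0)}(x_0,z)\big\|_{L^2}\le C\Lambda\ }$$

*where the norm averages over the dataset, $x_0$ and $z$.*

The proof is in Appendices A.1–A.3. In the original time variable, let $\tau(x_0)$ be the time with level $s_*(x_0)$. The theorem says that the closed-form construction amounts to jumping to $\alpha_\tau x_0+\sigma_\tau z$ and running the population flow from there.

**The error is of lower order than the drift can be.** Whenever $e^S\sqrt V$ is at most polynomial in $N$, the error is $O(\log\log N)$. In comparison, Section 6 gives natural populations whose drift has norm of order $\sqrt{\log N}$.

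**The other data points barely matter.** The approximation involves only $x_0$ and $z$. Redrawing the remaining $N-1$ points therefore moves the endpoint by at most $2C\Lambda$ in $L^2$.

**Comparison with an ideal teacher.** A teacher that has learned the population exactly produces $T_S^\mu(x_0,z)$. Up to the error above, the closed-form teacher differs from it only in its starting level. Once $S$ exceeds the level at which $D_s^\mu(x_0)$ crosses $\log N$, decreasing $\epsilon$ no longer changes that starting level.

## 5 The worst-case drift energy is $2\log N-\Theta(\log\log N)$

We now fix an arbitrary dataset. For a scalar standard Gaussian $g$, define $t_N$ by $\mathbb P(g>t_N)=1/N$, and let $\zeta_N:=\mathbb E[g\mid g>t_N]$.

**Theorem 5.1 (Worst-case drift).** *For every dataset of size $N$, every data point $x_0$, every dimension and every $\epsilon$,*

$$\mathbb E_z\|\Delta\|^2+\mathbb E_z\|\Delta-\mathbb E_z\Delta\|^2\le2\log N,\tag{2}$$

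$$\mathbb E_z\|\Delta\|^2\le\log N+\tfrac12\zeta_N^2.\tag{3}$$

*Let $W_N$ be the supremum of $\mathbb E_{x_0,z}\|\Delta\|^2$ over all dimensions, datasets of size $N$ and starting levels $S$. Then*

$$\boxed{\ 2\log N-\log\log N-C\ \le\ W_N\ \le\ 2\log N-\tfrac12\log\log N+C\ }$$

The proof is in Appendix A.4. Since $\mathbb E\|x_1\|^2=d$, the drift share never exceeds $2\log N/d$, and the constant $2$ is optimal. Inequality (2) also shows that a drift with energy near $2\log N$ must be nearly independent of the noise.

The bound is close to measured values. The right side of (3) is about $20.2$ for CIFAR-10 and $26.5$ for ImageNet-64. The shares reported by Höppe et al. (2026) correspond to energies of about $16$ and $22$.

## 6 The spectrum sets the constant

For Gaussian populations the flow is affine, and one collapse level serves all data points.

**Theorem 6.1 (Gaussian populations).** *In the setting of Theorem 4.1, let $\mu=\mathcal N(\bar x,\Sigma)$, where $\Sigma\ne0$ has eigenvalues $\lambda_1,\dots,\lambda_d$. Define $u_N>0$ by $\frac12\log\det(I+u_N^2\Sigma)=\log N$, and let $u=\min(u_N,e^S)$. Then*

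$$\boxed{\ \big\|x_1-(I+u^2\Sigma)^{-1/2}\big(u(x_0-\bar x)+z\big)\big\|_{L^2}\le C\Lambda\ }$$

*In particular, with $\kappa_k=(1+u^2\lambda_k)^{-1/2}$,*

$$\|\Delta\|_{L^2}=\Big(2\sum_k(1-\kappa_k)\Big)^{1/2}+O(\Lambda),\qquad \|\Delta-\mathbb E_z\Delta\|_{L^2}=\Big(\sum_k(1-\kappa_k)^2\Big)^{1/2}+O(\Lambda).\tag{4}$$

**Corollary 6.2.** *Assume in addition that $e^S\ge u_N$.*

*(a) If $\Sigma$ is a multiple of the identity, then*

$$\big(\mathbb E\|\Delta\|^2/d\big)^{1/2}=\big(2(1-N^{-1/d})\big)^{1/2}+O(\Lambda/\sqrt d).$$

*(b) Let $\lambda_k=k^{-\beta}$ with fixed $\beta>1$. If $N\to\infty$, $d/\log N\to\infty$ and $\Lambda=o(\sqrt{\log N})$, then*

$$\frac{\mathbb E\|\Delta\|^2}{\log N}\to c_\beta:=\frac{4\,\Gamma(\frac12+\frac1\beta)}{\sqrt\pi\,\Gamma(\frac1\beta)},\qquad \frac{\mathbb E\|\Delta-\mathbb E_z\Delta\|^2}{\log N}\to c_\beta-\frac2\beta>0.$$

Both proofs are in Appendix A.5. Part (a) covers the crossover from $\log N\ll d$ to exponentially large datasets.

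Part (b) qualifies the empirical finding of Höppe et al. (2026) that the drift is largely independent of the noise. For $\beta=2$, the drift energy is asymptotically $\frac4\pi\log N$. A fraction $1-\pi/4\approx21\%$ of it cannot be explained by any function of $x_0$ and the dataset, however large the dimension.

## 7 Conclusion

Up to a doubly logarithmic error, the closed-form teacher is the population teacher started where the noisy sample reveals $\log N$ nats about its data point. Its drift share is at most $2\log N/d$ for every dataset.

These results concern exact flows, and we make no claim about trained networks. The constant in Theorem 4.1 is not optimised. It remains open whether $\Lambda$ can be replaced by a constant, and what the exact coefficient of $\log\log N$ in $W_N$ is.

## A Proofs

We use the relative de Bruijn identity (Verdú, 2010; see also Chewi et al., 2026, Lemma 3.2). For $\nu,\nu'$ with finite second moments, the function $K(s)=\mathrm{KL}(p_s^\nu\|p_s^{\nu'})$ is finite and locally absolutely continuous, tends to $0$ at $-\infty$, and satisfies

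$$K'(s)=\mathbb E_{y\sim p_s^\nu}\big\|\nabla\psi_s^\nu(y)-\nabla\psi_s^{\nu'}(y)\big\|^2.\tag{5}$$

Take $\nu=\delta_x$, and note that $\nabla_z\iota_s^{\nu'}=e^s\big(x-m_s^{\nu'}(e^sx+z)\big)$. The Gaussian Poincaré inequality then gives

$$\operatorname{Var}_z\iota_s^{\nu'}(x,z)\le e^{2s}\,\mathbb E_z\big\|x-m_s^{\nu'}(e^sx+z)\big\|^2=\partial_sD_s^{\nu'}(x).\tag{6}$$

Since $p_s^{\nu'}$ integrates to one and $v_-\le e^{-v}$, we also have

$$\mathbb E_z\,e^{-\iota_s^{\nu'}}=1,\qquad \mathbb E_z(\iota_s^{\nu'})_-\le1.\tag{7}$$

### A.1 Stability of the data-to-noise flow

Let $\nu$ have finite support and let $\nu'$ have finite second moment. With $K$ as above, define

$$\mathcal E(a,b)=\mathcal E_{\nu,\nu'}(a,b):=\big\|\Phi^\nu_{b\to a}-\Phi^{\nu'}_{b\to a}\big\|_{L^2(p_b^\nu)}.$$

**Lemma A.1 (Stability).** *For $-\infty\le a\le a'\le b<\infty$:*

*(a) $\mathcal E(a,b)\le\mathcal E(a,a')+\mathcal E(a',b)$.*

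*(b) $\mathcal E(a,b)\le\int_a^b\sqrt{K'(s)}\,ds$.*

*(c) If $a$ is finite, then $\mathcal E(a,b)^2\le6\log(1+b-a)\,\big(K(b)-K(a)\big)$.*

*Proof.* (a) Insert $\Phi^{\nu'}_{a'\to a}\circ\Phi^\nu_{b\to a'}$. Use that $\Phi^{\nu'}_{a'\to a}$ is 1-Lipschitz and that $\Phi^\nu_{b\to a'}$ pushes $p_b^\nu$ to $p_{a'}^\nu$.

(b) Let $Y_s$ and $Y_s+w_s$ follow the flows of $\nu$ and $\nu'$ from a common point $Y_b\sim p_b^\nu$. Then $Y_s\sim p_s^\nu$, and

$$-\frac12\frac{d}{ds}\|w_s\|^2=\big\langle w_s,\nabla\psi_s^\nu(Y_s)-\nabla\psi_s^{\nu'}(Y_s+w_s)\big\rangle.\tag{8}$$

By monotonicity, replacing $Y_s+w_s$ by $Y_s$ can only increase the right side. Therefore

$$\|w_a\|\le\int_a^b\big\|\nabla\psi_s^\nu(Y_s)-\nabla\psi_s^{\nu'}(Y_s)\big\|\,ds.\tag{9}$$

Minkowski's inequality and (5) give (b).

(c) Assume $a<b$. Set $h=\frac12\log(1+b-a)\le(b-a)/2$ and $\delta=K(b)-K(a)$. Alongside $y=e^sx+z$, consider a second observation

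$$\xi=e^sx+g/\sqrt{b-a},$$

where $g$ is an independent standard Gaussian vector. Let $\chi_s(y)$ be the relative entropy of the law of $\xi$ given $y$ under the prior $\nu$, with respect to the same law under $\nu'$.

An orthogonal transformation turns $(y,\sqrt{b-a}\,\xi)$ into $(e^{s+h}x+z',z'')$, with $z',z''$ independent standard Gaussians. The chain rule for relative entropy thus gives

$$\mathbb E_{y\sim p_s^\nu}\,\chi_s(y)=K(s+h)-K(s).$$

Under $\nu$ we have $\mathbb E[\xi\mid y]=\nabla\psi_s^\nu(y)$. Under $\nu'$ we have, for every $w$,

$$\log\mathbb E\big[e^{\langle w,\xi\rangle}\mid y\big]=\psi_s^{\nu'}(y+w)-\psi_s^{\nu'}(y)+\frac{\|w\|^2}{2(b-a)}\le\big\langle w,\nabla\psi_s^{\nu'}(y+w)\big\rangle+\frac{\|w\|^2}{2(b-a)},$$

by convexity. The Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ now yields, for all $y$ and $w$,

$$\big\langle w,\nabla\psi_s^\nu(y)-\nabla\psi_s^{\nu'}(y+w)\big\rangle\le\chi_s(y)+\frac{\|w\|^2}{2(b-a)}.$$

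Start both flows from a common point $Y_{b-h}\sim p^\nu_{b-h}$ and insert this bound into (8). Grönwall's inequality gives $\|w_a\|^2\le2e\int_a^{b-h}\chi_s(Y_s)\,ds$. Hence

$$\mathcal E(a,b-h)^2\le2e\int_a^{b-h}\big(K(s+h)-K(s)\big)\,ds\le2e\,h\delta.$$

By (b) and Cauchy–Schwarz, $\mathcal E(b-h,b)^2\le h\delta$. Part (a) finishes the proof, since $(1+\sqrt{2e})^2\le12$. ∎

Near the collapse level, $K$ can change quickly. The next lemma replaces its value at one level by an average over a window.

**Lemma A.2 (Window bounds).** *Let $a\le b$ be finite, $0<\eta\le1$, and $\ell=\log(1+1/\eta)+\log(1+b-a)$. Then*

$$\mathcal E(a,b)^2\le7\ell\Big(\eta K(b)+\int_{b-1}^bK(s)\,ds\Big),\tag{10}$$

$$\mathcal E(a,b)^2\le7\ell\Big(\eta K(b)+\int_a^{\min(a+1,b)}\big(K(b)-K(s)\big)\,ds\Big).\tag{11}$$

*Proof.* Let $B$ be the bracket in (10). Weighted Cauchy–Schwarz and integration by parts give

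$$\Big(\int_{b-1}^b\sqrt{K'}\Big)^2\le\int_{b-1}^b\frac{ds}{b-s+\eta}\int_{b-1}^b(b-s+\eta)K'(s)\,ds\le\log(1+1/\eta)\,B.$$

If $a\ge b-1$, Lemma A.1(b) proves (10). Otherwise, apply Lemma A.1(c) on $[a,b-1]$ as well, using $K(b-1)\le B$. Add the two errors by Lemma A.1(a), and use $(\sqrt p+\sqrt{6q})^2\le7(p+q)$.

For (11), let $H=K(b)-K$ and $a'=\min(a+1,b)$. Use the weight $s-a+\eta$ on $[a,a']$, for which

$$\int_a^{a'}(s-a+\eta)K'(s)\,ds\le\eta K(b)+\int_a^{a'}H.$$

If $b>a+1$, also apply Lemma A.1(c) on $[a+1,b]$, using $H(a+1)\le\int_a^{a+1}H$. Add the errors as before. ∎

### A.2 Comparison at a general cutoff

We work in the setting of Theorem 4.1 and write $x=x_0$. Conditionally on $x$, its index and $z$, the other $N-1$ data points are independent with law $\mu$.

**Proposition A.3.** *Let $c=c(x)\in(-\infty,S]$ be a measurable function of $x$ alone. Suppose that $\mathbb E D^\mu_{c}(x)\le L$ and*

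$$\mathbb E\int_{c-2}^{c}(\iota_s^\mu-L)_+\,ds\le A,\qquad \mathbb E\int_c^{\min(c+1,S)}(L-\iota_s^\mu)_+\,ds\le A.\tag{12}$$

*Then $\mathbb E\|T_S^{\hat\mu}(x,z)-T_c^\mu(x,z)\|^2\le C\Lambda(\Lambda+A)$.*

*Proof.* The case $V=0$ is trivial. Otherwise set

$$s_0=\min\big(S,-\tfrac12\log V\big),\qquad\eta=1/L,\qquad c^+=\max(c,s_0).$$

Let $b=b(x)$ be the largest point of the grid $b_k=s_0+k\eta$, $k\ge0$, that does not exceed $c^+$. It takes at most $M=1+L(S-s_0)$ values. Both $L$ and $S-s_0$ are at most $\log(N+e^S\sqrt V)$. Hence $\log M\le2\Lambda$, and Lemma A.2 applies with $\ell\le2\Lambda$ on every subinterval of $[s_0,S]$.

We bound the consecutive differences in the chain

$$T_S^{\hat\mu},\quad T_{c^+}^{\hat\mu},\quad T_b^{\hat\mu},\quad T_b^\mu,\quad T_{c^+}^\mu,\quad T_c^\mu.$$

Below, $\nu'$ stands for either $\mu$ or $\hat\mu$. The flow of $\delta_x$ follows the conditional path $e^sx+z$, and the flow of $\nu'$ is 1-Lipschitz. So for $a\le a'$,

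$$\mathbb E_z\big\|T_{a'}^{\nu'}-T_a^{\nu'}\big\|^2\le\mathcal E_{\delta_x,\nu'}(a,a')^2,\tag{13}$$

and the corresponding relative entropy is $K(s)=D_s^{\nu'}(x)$. Moreover $D_s^{\hat\mu}(x)\le L$, because $\hat\mu\ge\delta_x/N$.

*Step 1: levels below $s_0$.* For both choices of $\nu'$, the vector $m_s^{\nu'}(e^sx+z)$ is a conditional expectation of $x$. For $\hat\mu$, the conditioning includes the dataset. Therefore

$$\mathbb E\big\|x-m_s^{\nu'}(e^sx+z)\big\|^2\le V.\tag{14}$$

By (9) with $\nu=\delta_x$,

$$\sup_{s\le s_0}\|T_s^\mu-z\|\le\int_{-\infty}^{s_0}e^r\big\|x-m_r^\mu(e^rx+z)\big\|\,dr.$$

The right side has $L^2$ norm at most $e^{s_0}\sqrt V\le1$. Hence $\|T^\mu_{c^+}-T^\mu_c\|_{L^2}\le2$. Also, (6) and (14) give $\mathbb ED^\mu_{s_0}(x)\le\frac12$, so that $\mathbb ED^\mu_{c^+}(x)\le L+\frac12$.

*Step 2: rounding to the grid.* By (13), Lemma A.1(b) and Cauchy–Schwarz,

$$\mathbb E\big\|T_{c^+}^{\nu'}-T_b^{\nu'}\big\|^2\le\eta\,\mathbb ED_{c^+}^{\nu'}(x)\le2.$$

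*Step 3: above the cutoff.* Condition on the dataset and on $x$. Apply (13) and (11) on $[c^+,S]$. The function $(L-D_s^{\hat\mu}(x))\mathbf 1_{s\le S}$ is nonnegative and nonincreasing, so moving the window from $c^+$ down to $c$ can only increase its integral. This gives

$$\mathbb E_z\big\|T_S^{\hat\mu}-T_{c^+}^{\hat\mu}\big\|^2\le C\Lambda\Big(1+\int_c^{\min(c+1,S)}\big(L-D_s^{\hat\mu}(x)\big)\,ds\Big).$$

If $x=x^i$ and $y=e^sx+z$, then

$$L-\iota_s^{\hat\mu}=\log\Big(1+\sum_{j\ne i}\frac{\varphi(y-e^sx^j)}{\varphi(z)}\Big).$$

Given $(i,x,z)$, each summand has mean $e^{-\iota_s^\mu}$. By Jensen's inequality, the conditional mean of the left side is at most

$$\log\big(1+e^{L-\iota_s^\mu}\big)\le\log2+(L-\iota_s^\mu)_+.$$

Since $c$ depends only on $x$, (12) yields $\mathbb E\|T_S^{\hat\mu}-T_{c^+}^{\hat\mu}\|^2\le C\Lambda(1+A)$.

*Step 4: below the cutoff.* Different data points start at different levels, so we group them. Let $q_k$ be the fraction of data points with $b(x^j)=b_k$, and let $\nu_k$ be their empirical measure. Empty groups are omitted.

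Given the dataset and the group $k$ of $x$, we have $e^sx+z\sim p_s^{\nu_k}$. Comparing both flows with the flow of $\nu_k$ gives

$$\mathbb E\big\|T_b^{\hat\mu}-T_b^\mu\big\|^2\le2\sum_{\nu'\in\{\hat\mu,\mu\}}\mathbb E\sum_kq_k\,\mathcal E_{\nu_k,\nu'}(-\infty,b_k)^2.$$

Split each error at $s_0$ by Lemma A.1(a), and write $K_k(s)=\mathrm{KL}(p_s^{\nu_k}\|p_s^{\nu'})$.

For the part below $s_0$, note that $m_s^{\nu_k}(y)$ is the conditional mean of $x$ given the dataset, the group and $y$. So (5), Jensen's inequality and (14) give $\mathbb E\sum_kq_kK_k'(s)\le e^{2s}V$. By Lemma A.1(b) and Minkowski's inequality,

$$\mathbb E\sum_kq_k\,\mathcal E_{\nu_k,\nu'}(-\infty,s_0)^2\le e^{2s_0}V\le1.$$

For the part above $s_0$, let $\bar K(r)=\mathbb E\sum_kq_kK_k(b_k-r)$. By (10),

$$\mathbb E\sum_kq_k\,\mathcal E_{\nu_k,\nu'}(s_0,b_k)^2\le C\Lambda\Big(\eta\bar K(0)+\int_0^1\bar K(r)\,dr\Big).\tag{15}$$

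We have $p_s^{\nu_k}\le p_s^{\hat\mu}/q_k$ and $\sum_kq_k\log(1/q_k)\le\log M$. For $\nu'=\hat\mu$, this gives $\bar K\le\log M$. For $\nu'=\mu$, it gives

$$\bar K(r)\le\log M+\mathbb E\log\frac{p^{\hat\mu}_{b-r}}{p^\mu_{b-r}}\big(e^{b-r}x+z\big).$$

In this density ratio, the point $x$ contributes $\exp(\iota^\mu_{b-r}-L)$. Each other point contributes a term of conditional mean $1/N$. By Jensen's inequality,

$$\bar K(r)\le\log(2M)+\mathbb E(\iota^\mu_{b-r}-L)_+.$$

At $r=0$, the last expectation is at most $L+\frac32$, by (7) and Step 1. For its integral over $r\in[0,1]$, there are two cases.

- On $\{c\ge s_0\}$ we have $[b-1,b]\subset[c-2,c]$. The contribution is at most $A$ by (12).
- On $\{c<s_0\}$ we have $b=s_0$. The contribution is at most $\frac32$, by (7) and $\mathbb ED_{s_0}^\mu(x)\le\frac12$.

Thus (15) is at most $C\Lambda(\Lambda+A)$ for both choices of $\nu'$. Adding the five differences in the chain proves the proposition. ∎

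### A.3 Crossing the collapse level

By (6), the information $\iota_s^\mu$ can fluctuate strongly only at levels where its mean moves quickly. This is what makes the integrals in (12) small.

**Lemma A.4 (Crossing).** *Let $(X_s)_{s\le S}$ be a measurable family of random variables whose mean $D(s)$ is locally absolutely continuous and tends to $0$ at $-\infty$. Suppose that $\operatorname{Var}X_s\le D'(s)$ and $\mathbb E(X_s)_-\le1$ for almost every $s$. Let $c=\sup\{s\le S:D(s)\le L\}$. Then*

$$\int_{c-2}^c\mathbb E(X_s-L)_+\,ds\quad\text{and}\quad\int_c^{\min(c+1,S)}\mathbb E(L-X_s)_+\,ds$$

*are both at most $3+\log(1+L)$.*

*Proof.* The function $D$ is nonnegative and nondecreasing. We use the inequality $(v-a)_+\le v^2/(4a)$ for $a>0$.

For $s\le c$, take $v=X_s-D(s)$ and $a=L+1-D(s)\in[1,L+1]$. Then

$$\mathbb E(X_s-L)_+\le1+\frac{D'(s)}{4(L+1-D(s))}.$$

The integral over $[c-2,c]$ is at most $2+\frac14\log(1+L)$.

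For $c<s\le S$, take $v=D(s)-X_s$ and $a(s)=D(s)-L+1\ge1$. Then

$$\mathbb E(L-X_s)_+\le1+\frac{a'(s)}{4a(s)}.$$

We also have $(L-X_s)_+\le1+L\,\mathbf 1_{v>a(s)}+(X_s)_-$. Chebyshev's inequality therefore gives

$$\mathbb E(L-X_s)_+\le2+\frac{L\,a'(s)}{a(s)^2}.$$

Use the first bound where $a(s)\le L$ and the second elsewhere. The integral is at most

$$2+\int_1^L\frac{da}{4a}+\int_L^\infty\frac{L\,da}{a^2}=3+\tfrac14\log L.\qquad∎$$

*Proof of Theorem 4.1.* Fix $x$ and apply Lemma A.4 to $X_s=\iota_s^\mu(x,z)$. Its hypotheses hold by (6) and (7), and its cutoff is $s_*(x)$. Averaging over $x$ gives (12) with $A=3+\log(1+L)\le4\Lambda$.

By continuity, $D^\mu_{s_*(x)}(x)\le L$. The function $s_*$ is measurable, because $\{s_*\ge s\}=\{D_s^\mu\le L\}$ for $s\le S$. Proposition A.3 gives the claim. ∎

### A.4 Proof of Theorem 5.1

*Upper bounds.* Fix the data point $x_0$. Let $J_r$ be the Jacobian of $\Phi^{\hat\mu}_{S\to S-r}$ at $e^Sx_0+z$. Then $J_0=I$ and $\dot J_r=-A_rJ_r$, where $A_r\succeq0$ is the Hessian of $\psi^{\hat\mu}_{S-r}$ along the trajectory. The data are bounded, so $\|A_r\|=O(e^{-2r})$, and $J_r$ converges to the Jacobian $J$ of $z\mapsto x_1$.

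Consider

$$F_r=\operatorname{tr}(J_r-I)-\log\det J_r-\tfrac12\|J_r-I\|_F^2.$$

We have $F_0=0$ and

$$\dot F_r=\operatorname{tr}A_r-2\operatorname{tr}(A_rJ_r)+\operatorname{tr}(J_r^\top A_rJ_r)=\operatorname{tr}\big((I-J_r)^\top A_r(I-J_r)\big)\ge0.$$

So, although $J$ need not be symmetric,

$$\operatorname{tr}(J-I)-\log\det J\ge\tfrac12\|J-I\|_F^2.\tag{16}$$

The change of variables $p_S^{\hat\mu}(e^Sx_0+z)=\varphi(z+\Delta)\det J$ reads

$$\iota_S^{\hat\mu}=\tfrac12\|\Delta\|^2+\langle z,\Delta\rangle-\log\det J.$$

The map $z\mapsto\Delta$ is Lipschitz with Jacobian $J-I$. Gaussian integration by parts gives $\mathbb E_z\langle z,\Delta\rangle=\mathbb E_z\operatorname{tr}(J-I)$. Since $\iota_S^{\hat\mu}\le L$, (16) implies

$$2L\ge\mathbb E_z\|\Delta\|^2+\mathbb E_z\|J-I\|_F^2.$$

The Gaussian Poincaré inequality, applied to each coordinate of $\Delta$, proves (2).

The conditional laws of $x_1$ given the $N$ data points average to $\mathcal N(0,I)$, so each has density at most $N\varphi$. Hence, for every unit vector $v$,

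$$\langle v,\mathbb E_z\Delta\rangle=\mathbb E_z\langle v,x_1\rangle\le t_N+N\,\mathbb E(g-t_N)_+=\zeta_N.$$

The left side of (2) equals $2\mathbb E_z\|\Delta\|^2-\|\mathbb E_z\Delta\|^2$, and (3) follows. The Gaussian tail asymptotics give $t_N^2=2L-\log L+O(1)$ and $\zeta_N=t_N+O(1/t_N)$. This proves the upper bound on $W_N$.

*Lower bound.* Take the standard basis of $\mathbb R^N$ as the dataset. As in the symmetry argument of Höppe et al. (2026), the field commutes with coordinate swaps. By uniqueness of solutions, each hyperplane $\{y_j=y_k\}$ is invariant, so the flow preserves the order of the coordinates.

Let $x_0$ be uniform on the dataset, so that $x_1\sim\mathcal N(0,I_N)$. With probability tending to one as $S\to\infty$, the largest coordinate of $e^Sx_0+z$ is the one in the direction $x_0$. On that event, $\langle x_1,x_0\rangle$ is the largest coordinate of $x_1$. By Cauchy–Schwarz, the complementary event contributes $o(1)$ to the expectation. Therefore

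$$\|\Delta\|_{L^2}\ge\mathbb E\langle\Delta,x_0\rangle=\mathbb E\langle x_1,x_0\rangle\longrightarrow\mathbb E\max_{j\le N}g_j,$$

where the $g_j$ are independent standard Gaussians. The classical expansion

$$\mathbb E\max_{j\le N}g_j=\sqrt{2L}-\frac{\log L+O(1)}{2\sqrt{2L}}$$

gives $W_N\ge2L-\log L-C$. ∎

### A.5 Gaussian populations

*Proof of Theorem 6.1.* Substitution in (1) shows that the trajectories of $\mu$ are $y_s=e^s\bar x+(I+e^{2s}\Sigma)^{1/2}y_{-\infty}$. Thus

$$T_s^\mu(x,z)=(I+e^{2s}\Sigma)^{-1/2}\big(e^s(x-\bar x)+z\big).$$

With $D(s):=\frac12\log\det(I+e^{2s}\Sigma)$, we have

$$\iota_s^\mu=D(s)+\tfrac12\big(\|T_s^\mu\|^2-\|z\|^2\big).$$

Let both $x$ and $z$ be random, and work in an eigenbasis of $\Sigma$. The $k$-th coordinates of $T_s^\mu$ and $z$ are standard Gaussians with correlation $(1+e^{2s}\lambda_k)^{-1/2}$, independently across $k$. So $\iota_s^\mu$ has mean $D(s)$ and variance

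$$\sum_k\Big(1-\frac1{1+e^{2s}\lambda_k}\Big)=D'(s).$$

Together with (7), this lets us apply Lemma A.4, now with the constant cutoff $c=\log u$. Proposition A.3 gives the boxed bound.

The $k$-th coordinate of $T_c^\mu-z$ has second moment $2(1-\kappa_k)$, and its noise-dependent part is $(\kappa_k-1)z_k$. The map $f\mapsto f-\mathbb E_zf$ is a contraction in $L^2$. The triangle inequality now gives (4). ∎

*Proof of Corollary 6.2.* (a) The $\kappa_k$ are equal and their product is $1/N$. Hence $\kappa_k=N^{-1/d}$, and (4) applies.

(b) Put $\theta=1/\beta$ and $n=u_N^{2\theta}$, so that

$$2L=\sum_{k\le d}\log\big(1+(k/n)^{-\beta}\big).$$

The function $\log(1+t^{-\beta})$ is decreasing and integrable on $(0,\infty)$. So $L=O(n)$, and $n\to\infty$. Also $2L\ge\min(\lfloor n\rfloor,d)\log2$. Since $d/L\to\infty$, this forces $n=O(L)$ and $d/n\to\infty$.

Monotone Riemann sums and the Beta integral now give, for $p>0$,

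$$\frac{2L}{n}\to\int_0^\infty\log(1+t^{-\beta})\,dt=\Gamma(1-\theta)\Gamma(\theta),$$

$$\frac1n\sum_k(1-\kappa_k^{2p})\to\int_0^\infty\big(1-(1+t^{-\beta})^{-p}\big)\,dt=\frac{\Gamma(1-\theta)\Gamma(p+\theta)}{\Gamma(p)}.$$

Taking $p=\frac12$ and $p=1$ yields

$$\frac2L\sum_k(1-\kappa_k)\to c_\beta,\qquad\frac1L\sum_k(1-\kappa_k^2)\to\frac2\beta.$$

Both limits in the corollary follow from (4) and the identity $(1-\kappa)^2=2(1-\kappa)-(1-\kappa^2)$. The second limit is positive because it is a positive multiple of $\int_0^\infty\big(1-(1+t^{-\beta})^{-1/2}\big)^2dt$. ∎
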